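# A Short Proof of the Iteration and Communication Complexity of Lazily Aggregated Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the lazily aggregated policy gradient (LAPG) method of Chen, Zhang, Giannakis and Başar, in which a learner reports its policy gradient only after that gradient has changed enough. Their two main theorems state that: i) LAPG converges at the rate of ordinary policy gradient; and ii) it has lower communication complexity when the learners are heterogeneous. We give a short, self-contained proof of both. A whole run is treated as one vector in a Euclidean space, where convergence follows from the law of cosines. No Lyapunov function or vector martingale inequality is needed. The same inequality gives the exact iteration count required for the communication bound. We also correct the published smoothness constant, and show by an example that the correction is necessary.

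## I. Introduction

In distributed reinforcement learning (RL), several learners train one policy with the help of a central controller. Under the standard policy gradient (PG) method, every learner uploads a gradient estimate at every iteration, and these uploads can dominate the cost of training. Chen, Zhang, Giannakis and Başar [1] proposed LAPG, in which the controller reuses a learner's last estimate until a local test declares it out of date. They bounded its iteration complexity [1, Theorem 1] and its communication complexity [1, Theorem 2].

Their analysis uses seven lemmas, a Lyapunov function with weighted memory of past steps, and Pinelis's inequality for vector martingales [11]. The final count of uploads is taken from [2]. Our goal is to prove both theorems with less machinery.

### A. Our contributions

We keep the algorithm, the problem class, the stepsize rule and the confidence levels of [1]. The proof is simpler in three ways.

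i) The optimization argument consists of two inequalities about the whole run, one from the upload test and one from smoothness. There is no potential function to design, and there are no weights or sign conditions to check.

ii) One likelihood-ratio computation gives smoothness, the size of the estimator and the truncation error. The only concentration result we import is McDiarmid's scalar inequality.

iii) The inequality that proves convergence also shows that small sampling and truncation errors cost no extra iterations. This replaces the step in [1] where those errors are neglected.

As a by-product, the thresholds in the communication bound improve by a factor of 9. Remarks 1 and 2 compare our statements with those of [1].

### B. Related work

**PG methods.** LAPG uses the G(PO)MDP estimator [6]. Bounding the policy Hessian through likelihood ratios is standard; see [8], [10], and [9] for sharper constants. Our proof of Lemma 3 is of this kind, combined with the classical subtraction of a baseline [7]. The derivation of Lemma 2 from McDiarmid's inequality [12] is also known; see, for example, [13].

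**Communication-efficient learning.** Lazy aggregation was introduced in [2], along with the Lyapunov function used in [1]. From these two papers we keep the polarization of the descent inequality and the idea of counting uploads by their spacing. The closest earlier simplification we know is 3PC [3]. Its lazy rule uses exact gradients and looks back one step, and its analysis does not bound how often uploads are skipped. It therefore does not give the theorems of [1].

**Delayed gradients.** Lyapunov functions with memory remain in use in recent short analyses of aggregated gradient methods [4]. The alternative of summing over iterations before absorbing the delayed terms is familiar from asynchronous optimization, for example [5]. We borrow that idea here.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. A function is $L$-smooth if its gradient is $L$-Lipschitz. For sequences of vectors $\mathbf x=(\mathbf x^k)$ and $\mathbf y=(\mathbf y^k)$, put
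$$\langle\mathbf x,\mathbf y\rangle_J:=\frac1J\sum_{k=1}^J\langle\mathbf x^k,\mathbf y^k\rangle,\qquad \|\mathbf x\|_J^2:=\langle\mathbf x,\mathbf x\rangle_J .$$
Constants in $\mathcal O(\cdot)$ do not depend on the accuracy $\epsilon>0$ or on the confidence parameter $\delta\in(0,1)$.

## II. Distributed Reinforcement Learning

This section recalls the problem and the gradient estimator of [1].

### A. Problem statement

Learners $m=1,\dots,M$ act in a Markov decision process under a policy with density $\pi(a|s;\theta)$, where $\theta\in\mathbb R^p$. Learner $m$ has its own loss $\ell_m$ and may have its own initial distribution. Given a discount factor $\gamma\in(0,1)$, the task is to minimize
$$\mathcal L(\theta):=\sum_{m=1}^M\mathcal L_m(\theta),\qquad \mathcal L_m(\theta):=\sum_{t=0}^\infty\gamma^t\,\mathbb E_\theta[\ell_m(s_t,a_t)].\tag{1}$$
This covers multi-agent RL, where the learners share a trajectory, and parallel RL, where each has its own. For the starting point $\theta^1$, write $R:=\mathcal L(\theta^1)-\inf\mathcal L$. We exclude the trivial case $R=0$.

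### B. Policy gradient methods

One trajectory of horizon $T$ gives the estimate
$$\hat\nabla_T\mathcal L_m(\theta):=\sum_{t=0}^T\gamma^t\ell_m(s_t,a_t)\sum_{\tau=0}^t\nabla\log\pi(a_\tau|s_\tau;\theta),\tag{2}$$
whose mean is denoted by $\nabla_T\mathcal L_m(\theta)$. Set $\nabla_T\mathcal L:=\sum_m\nabla_T\mathcal L_m$.

Iteration $k$ uses $N$ rollouts of the policy $\theta^k$, which are i.i.d. given the past. A rollout supplies one trajectory to each learner, with arbitrary dependence between learners. Let $\mathbf v_m^k$ be the average of (2) over these rollouts, and put
$$\mathbf v^k:=\sum_m\mathbf v_m^k,\qquad \mathbf g^k:=\nabla\mathcal L(\theta^k).$$
PG updates $\theta^{k+1}=\theta^k-\alpha\mathbf v^k$, at the price of $M$ uploads.

## III. Communication-Efficient Distributed Policy Gradient Methods

In LAPG, the controller uses the estimate $\mathbf u_m^k$ most recently reported by learner $m$:
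$$\theta^{k+1}=\theta^k-\alpha\mathbf u^k,\qquad \mathbf u^k:=\sum_m\mathbf u_m^k,\qquad k=1,\dots,K.\tag{3}$$
The method starts from $\theta^k:=\theta^1$ for $k\le0$ and $\mathbf u_m^0:=\mathbf v_m^0$. Fix $\xi>0$ and an integer $D\ge1$, and measure recent movement by
$$W^k:=\frac1{\alpha^2}\sum_{d=1}^D\|\theta^{k+1-d}-\theta^{k-d}\|^2=\sum_{j=\max\{1,k-D\}}^{k-1}\|\mathbf u^j\|^2 .$$
Learner $m$ uploads, so that $\mathbf u_m^k=\mathbf v_m^k$, when it meets the **LAPG condition**
$$\|\mathbf v_m^k-\mathbf u_m^{k-1}\|^2\ge\frac{\xi W^k}{M^2}+6\sigma_m^2 .\tag{4}$$
Otherwise $\mathbf u_m^k=\mathbf u_m^{k-1}$. The error levels are
$$\sigma_m^2:=\frac{2V_m^2\log(2K/\delta)}{N},\qquad \sigma^2:=M\sum_m\sigma_m^2,\qquad \eta^2:=3\sigma_T^2+21\sigma^2,\tag{5}$$
with $V_m$ and $\sigma_T$ given in (9) below. In [1], $\sigma_m$ and $\sigma$ are written $\sigma_{m,N,\delta/K}$ and $\sigma_{N,\delta/K}$.

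The following deterministic lemma contains the entire optimization argument.

**Lemma 1 (descent over a whole run).** *Suppose that $\mathcal L$ is $L$-smooth, that $0<\alpha\le(1-3D\xi)/L$, and that $\|\mathbf v^k-\mathbf g^k\|\le\sigma+\sigma_T$ for $1\le k\le J$. Then*
$$\|\mathbf g\|_J^2\le\frac{2R}{\alpha J}+\eta^2\tag{6}$$
*and*
$$\|\mathbf g\|_J^2\le\max\Big\{\frac{2R}{\alpha J},\ \frac{4\eta^2}{D\xi}\Big\}.\tag{7}$$

*Proof:* See Appendix A.

Inequality (6) will give the iteration complexity, and (7) the communication complexity. The sampling error is controlled by a standard bound.

**Lemma 2 (concentration).** *Let $X_1,\dots,X_N$ be i.i.d. vectors of norm at most $V/2$, and let $\beta\in(0,1)$. With probability at least $1-\beta$,*
$$\Big\|\frac1N\sum_{n=1}^NX_n-\mathbb EX_1\Big\|^2\le\frac{3V^2}{4N}\log\frac e\beta .\tag{8}$$

*Proof:* See Appendix B.

## IV. Main Results

The following assumptions are in force throughout this section.

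**Assumption 1:** *There are constants $\bar\ell_m>0$ with $0\le\ell_m(s,a)\le\bar\ell_m$ for all $s,a$.*

**Assumption 2:** *The function $\log\pi(a|s;\cdot)$ is twice differentiable, and there are constants $G,F>0$ with $\|\nabla\log\pi(a|s;\theta)\|\le G$ and $\|\nabla^2\log\pi(a|s;\theta)\|\le F$ for all $s,a,\theta$.*

In [1], the Hessian is bounded entrywise. This describes the same class of policies, since an entrywise bound $F_0$ gives $F=pF_0$. Define
$$\begin{gathered}
L_m:=\Big(F+G^2+\frac{2\gamma G^2}{1-\gamma}\Big)\frac{\bar\ell_m}{(1-\gamma)^2},\qquad L:=\sum_mL_m,\\
V_m:=\frac{2G\bar\ell_m}{(1-\gamma)^2},\qquad \sigma_T:=G\sum_m\bar\ell_m\sum_{t>T}(t+1)\gamma^t .
\end{gathered}\tag{9}$$

**Lemma 3 (smoothness, size and bias).** *The maps $\nabla\mathcal L_m$ and $\nabla_T\mathcal L_m$ are $(L_m/2)$-Lipschitz. Moreover, $\|\hat\nabla_T\mathcal L_m(\theta)\|\le V_m/2$ and $\|\nabla\mathcal L(\theta)-\nabla_T\mathcal L(\theta)\|\le\sigma_T$ for all $\theta$.*

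*Proof:* See Appendix C.

These three lemmas give the first theorem of [1].

**Theorem 1 (iteration complexity).** *Let $0<\alpha\le(1-3D\xi)/L$. For any $T,K,N$, with probability at least $1-\delta$,*
$$\frac1K\sum_{k=1}^K\|\nabla\mathcal L(\theta^k)\|^2\le\frac{2R}{\alpha K}+3\sigma_T^2+21\sigma^2 .\tag{10}$$
*The right side is at most $\epsilon$ for suitable*
$$T=\mathcal O(\log(1/\epsilon)),\qquad K=\mathcal O(1/\epsilon),\qquad N=\mathcal O(\log(K/\delta)/\epsilon).\tag{11}$$

*Proof:* See Appendix D.

We turn to communication. Following [1], define the task hardness, its distribution function and the hardness thresholds by
$$\mathbb H(m):=\frac{L_m^2}{L^2},\qquad h(x):=\frac1M\,\#\{m:\mathbb H(m)\le x\},\qquad \gamma_d:=\frac{\xi}{3d\alpha^2L^2M^2}.$$

**Lemma 4 (lazy communication).** *Let $1\le d\le D$ and $\mathbb H(m)\le9\gamma_d$. If*
$$\|\mathbf v_m^k-\nabla_T\mathcal L_m(\theta^k)\|^2<\tfrac38\sigma_m^2\tag{12}$$
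*for $0\le k\le n$, then learner $m$ uploads at most $n/(d+1)$ times in iterations $1,\dots,n$.*

*Proof:* See Appendix E.

For thresholds $\{x_d\}$, define the saving
$$\Delta\mathbb C(h;\{x_d\}):=\sum_{d=1}^D\Big(\frac1d-\frac1{d+1}\Big)h(x_d).\tag{13}$$
Let $\mathbb C_{\rm LAPG}(\epsilon)$ be the number of uploads triggered by (4) before LAPG produces an iterate with $\|\nabla\mathcal L(\theta^k)\|^2\le\epsilon$. As in the proof of [1, Theorem 2], it is compared with the budget given by the rate $2LR/K$ of PG:
$$\mathbb C_{\rm PG}(\epsilon):=\frac{2MLR}{\epsilon}.\tag{14}$$

**Theorem 2 (communication complexity).** *Let $\alpha=(1-3D\xi)/L>0$ and $J:=\lfloor2R/(\alpha\epsilon)\rfloor+1$. Choose $T,K,N$ so that*
$$K\ge MJ\qquad\text{and}\qquad\eta^2\le D\xi\epsilon/4,\tag{15}$$
*which is possible within the orders (11). Then, with probability at least $1-4\delta$,*
$$\mathbb C_{\rm LAPG}(\epsilon)\le\frac{1-\Delta\mathbb C(h;\{9\gamma_d\})}{1-3D\xi}\,\mathbb C_{\rm PG}(\epsilon)\le\frac{1-\Delta\mathbb C(h;\{\gamma_d\})}{1-3D\xi}\,\mathbb C_{\rm PG}(\epsilon).\tag{16}$$
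*Suppose further that some $\gamma'>0$ satisfies $(D+1)DM^2\gamma'<h(\gamma')$, or merely $2DM^2\gamma'<h(\gamma')$. Then the choice $\xi=M^2\gamma'/3$ gives $\mathbb C_{\rm LAPG}(\epsilon)<\mathbb C_{\rm PG}(\epsilon)$ with the same probability.*

*Proof:* See Appendix F.

The outer inequality in (16) and the first condition on $\gamma'$ are those stated in [1]. The proof printed there reaches that condition only with an additional factor of 3. Two remarks complete the comparison.

**Remark 1 (the constants).** The values of $L_m$ and $V_m$ printed in [1] carry an extra factor $\gamma$, because the $t+1$ scores in the inner sum of (2) are counted as $t$. The printed $L_m$ also uses the entrywise Hessian bound as a spectral bound. Both points must be corrected for (10) to hold.

To see this, take one learner, one state, actions $a\in\{0,1\}$ with loss $a$, and
$$\pi(1;\theta)=\frac12+\frac1{4p}\sin\Big(\sqrt p\sum_i\theta_i\Big),\qquad\theta^1=0 .$$
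We may take $G=1$, and the entries of $\nabla^2\log\pi$ are at most $2$ in absolute value. Also $\|\mathbf g^1\|=1/(4(1-\gamma))$ and $R=1/(4p(1-\gamma))$. Letting $N,T\to\infty$ in (10) forces $\|\mathbf g^1\|^2\le2R/\alpha$, that is, $\alpha\le8(1-\gamma)/p$. Hence a valid $L$ can neither be independent of $p$ nor vanish as $\gamma\to0$.

Our proof of Theorem 1 works with any smoothness constant of $\mathcal L$ in place of $L$. By Lemma 3, this includes $\gamma L$ whenever $\gamma\ge1/2$.

**Remark 2 (conventions in Theorem 2).** The proof in [1] also takes $\alpha=(1-3D\xi)/L$, tunes $\xi$ to $\gamma'$, and compares with the guaranteed budget of PG rather than with a particular PG run. Including the error terms of PG would only enlarge (14). As in [1], the initial estimates belong to the initialization; charging for them adds $M$ uploads.

The factor $M$ in (15) pays for a union bound over the learners, which [1] omits. Accuracy $\epsilon$ is still reached within $J$ iterations, and $K$ affects those iterations only through the logarithm in (5).

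## V. Conclusions

Averaged over a run, the LAPG direction differs from the true gradient by a small relative error plus an error floor. This fact and the summed descent inequality give the convergence rate. Together with the spacing of uploads, they also give the communication bound. The RL structure enters only through Lemma 3, so the argument applies to any gradient estimator with the three properties listed there.

## Appendix

### A. Proof of Lemma 1

Write $q:=D\xi$, so that $3q\le1-\alpha L<1$. Whichever way the test (4) comes out,
$$\|\mathbf u_m^k-\mathbf v_m^k\|^2\le\xi W^k/M^2+6\sigma_m^2 .$$
By Cauchy–Schwarz, $\|\mathbf u^k-\mathbf v^k\|^2\le\xi W^k+6\sigma^2$. Each $\|\mathbf u^j\|^2$ occurs in at most $D$ of the sums $W^k$, so $\|\mathbf u-\mathbf v\|_J^2\le q\|\mathbf u\|_J^2+6\sigma^2$. Since $2(\sigma+\sigma_T)^2\le6\sigma^2+3\sigma_T^2$, we get
$$\|\mathbf u-\mathbf g\|_J^2\le2\|\mathbf u-\mathbf v\|_J^2+2\|\mathbf v-\mathbf g\|_J^2\le2q\|\mathbf u\|_J^2+\eta^2 .\tag{17}$$

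Smoothness gives $\mathcal L(\theta^{k+1})\le\mathcal L(\theta^k)-\alpha\langle\mathbf g^k,\mathbf u^k\rangle+\frac12L\alpha^2\|\mathbf u^k\|^2$. Summing over $k\le J$ yields
$$2\langle\mathbf g,\mathbf u\rangle_J\le\frac{2R}{\alpha J}+(1-3q)\|\mathbf u\|_J^2 .\tag{18}$$

Insert (17) and (18) into the law of cosines:
$$\|\mathbf g\|_J^2=2\langle\mathbf g,\mathbf u\rangle_J-\|\mathbf u\|_J^2+\|\mathbf u-\mathbf g\|_J^2\le\frac{2R}{\alpha J}+\eta^2-q\|\mathbf u\|_J^2 .$$
This proves (6), and it proves (7) when $q\|\mathbf u\|_J^2\ge\eta^2$. Otherwise $\|\mathbf u\|_J^2<\eta^2/q$, and (17) gives $\|\mathbf u-\mathbf g\|_J^2\le3\eta^2\le\eta^2/q$. The triangle inequality then gives $\|\mathbf g\|_J^2\le4\eta^2/q$. ∎

### B. Proof of Lemma 2

McDiarmid's inequality [12] states the following. If $Z$ is a function of $N$ independent variables, and changing one variable changes $Z$ by at most $c$, then $\mathbb P(Z>\mathbb EZ+s)\le\exp(-2s^2/(Nc^2))$ for all $s>0$.

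Let $Z$ be the norm in (8). We may take $c=V/N$, and $(\mathbb EZ)^2\le\mathbb EZ^2\le V^2/(4N)$. Put $x:=\log(1/\beta)$. With probability at least $1-\beta$,
$$Z\le\frac{V}{2\sqrt N}\big(1+\sqrt{2x}\big).$$
Finally, $(1+\sqrt{2x})^2\le3(1+x)$ by Cauchy–Schwarz. ∎

### C. Proof of Lemma 3

Fix $m$ and $t$. The path $(s_0,a_0,\dots,s_t,a_t)$ has density $P_\theta=\prod_{\tau=0}^t\pi(a_\tau|s_\tau;\theta)$ with respect to a measure that does not depend on $\theta$. Its score $S:=\nabla\log P_\theta$ satisfies $\|S\|\le(t+1)G$ and $\|\nabla S\|\le(t+1)F$. In particular, $P_{\theta'}\le e^{(t+1)G}P_\theta$ when $\|\theta'-\theta\|\le1$, so dominated convergence lets us differentiate twice under the integral.

Write $\ell:=\ell_m(s_t,a_t)$ and $c_t(\theta):=\mathbb E_\theta[\ell]$. Subtracting a constant from $\ell$ does not change the derivatives of $c_t$, so
$$\nabla c_t=\mathbb E_\theta[\ell S],\qquad\nabla^2c_t=\mathbb E_\theta\big[(\ell-\bar\ell_m/2)(\nabla S+SS^\top)\big].$$

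Term $t$ of (2) is $\gamma^t\ell S$. It has mean $\gamma^t\nabla c_t$ and norm at most $(t+1)\gamma^tG\bar\ell_m$. Hence $\sum_t\gamma^t\nabla c_t$ converges uniformly to $\nabla\mathcal L_m$, and its partial sum over $t\le T$ is $\nabla_T\mathcal L_m$. Summing the norm bound over $t\le T$ gives at most $V_m/2$. Summing it over $t>T$ and over $m$ gives $\sigma_T$.

Since $|\ell-\bar\ell_m/2|\le\bar\ell_m/2$, the series and its partial sums are Lipschitz with constant
$$\frac{\bar\ell_m}2\sum_{t\ge0}\gamma^t\big[(t+1)F+(t+1)^2G^2\big]=\frac{\bar\ell_m}2\Big[\frac F{(1-\gamma)^2}+\frac{(1+\gamma)G^2}{(1-\gamma)^3}\Big]=\frac{L_m}2 .\qquad∎$$

### D. Proof of Theorem 1

Given the past, $\mathbf v^k$ is an average of $N$ i.i.d. vectors with mean $\nabla_T\mathcal L(\theta^k)$ and norm at most $\frac12\sum_mV_m$. Apply Lemma 2 with $\beta=\delta/K$ and take a union bound. With probability at least $1-\delta$, for all $1\le k\le K$,
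$$\|\mathbf v^k-\nabla_T\mathcal L(\theta^k)\|^2\le\frac{3M\sum_mV_m^2}{4N}\log\frac{eK}\delta\le\sigma^2 .$$
By Lemma 3, the hypotheses of Lemma 1 then hold with $J=K$, and (6) is (10).

For (11), take $K=\lceil4R/(\alpha\epsilon)\rceil$ and make $\eta^2\le\epsilon/2$, using $\sigma_T=\mathcal O(T\gamma^T)$ and $\sigma^2=\mathcal O(\log(2K/\delta)/N)$. ∎

### E. Proof of Lemma 4

Suppose that at iteration $k\le n$ the stored estimate is $\mathbf u_m^{k-1}=\mathbf v_m^j$, where $j\ge0$ and $1\le k-j\le d$. Cauchy–Schwarz gives $\|\theta^k-\theta^j\|^2\le d\alpha^2W^k$. Therefore
$$\begin{aligned}
\|\mathbf v_m^k-\mathbf v_m^j\|^2&\overset{(a)}{<}\Big(2\sqrt{3/8}\,\sigma_m+\frac{L_m}2\|\theta^k-\theta^j\|\Big)^2\\
&\overset{(b)}{\le}6\sigma_m^2+\frac{L_m^2d\alpha^2}3W^k\overset{(c)}{\le}6\sigma_m^2+\frac{\xi W^k}{M^2}.
\end{aligned}$$
Here (a) uses Lemma 3 and (12) at $j$ and $k$; (b) uses $(x+y)^2\le4x^2+\frac43y^2$; and (c) uses $\mathbb H(m)\le9\gamma_d$.

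Thus (4) fails at iteration $k$. Every upload therefore comes at least $d+1$ iterations after the previous one, or after the initialization at time $0$. ∎

### F. Proof of Theorem 2

The conditions (15) can be met within (11) by taking $K=MJ$ and choosing $T$ and $N$ as in Appendix D, with target $D\xi\epsilon/4$. We may assume $\delta<1/4$.

Apply Lemma 2, conditionally on the past, to each $\mathbf v_m^k$ with $0\le k\le J$, taking $\beta=2\delta/K$. The resulting bound implies (12), because $\log(eK/(2\delta))<\log(2K/\delta)$. There are $M(J+1)\le2K$ pairs $(m,k)$, so (12) holds for all of them with probability at least $1-4\delta$. We work on this event.

Since $\sum_m\sigma_m\le\sigma$, Lemma 3 shows that Lemma 1 applies. By (7) and (15), $\|\mathbf g\|_J^2\le\epsilon$. Hence one of $\theta^1,\dots,\theta^J$ has the required accuracy, and only uploads in the first $J-1\le2R/(\alpha\epsilon)$ iterations are counted.

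Let $d_m$ be the largest $d\le D$ with $\mathbb H(m)\le9\gamma_d$, or $0$ if there is none. Learner $m$ makes at most $(J-1)/(d_m+1)$ of these uploads. This is Lemma 4 if $d_m\ge1$, and is trivial otherwise. Since $\gamma_d$ decreases in $d$,
$$\sum_m\frac1{d_m+1}=\sum_m\Big[1-\sum_{d=1}^{d_m}\Big(\frac1d-\frac1{d+1}\Big)\Big]=M\big(1-\Delta\mathbb C(h;\{9\gamma_d\})\big).$$
Multiplying by $2R/(\alpha\epsilon)$ gives the first inequality in (16). The second holds because $h$ is nondecreasing.

Finally, let $2DM^2\gamma'<h(\gamma')$ and $\xi=M^2\gamma'/3$. Then $3D\xi<h(\gamma')/2\le1/2$, so $\alpha>0$. Also $9\gamma_1=\gamma'/(\alpha L)^2\ge\gamma'$. The term $d=1$ of (13) alone gives
$$\Delta\mathbb C(h;\{9\gamma_d\})\ge h(\gamma')/2>3D\xi ,$$
so the first ratio in (16) is less than $1$. ∎

## References

[1] T. Chen, K. Zhang, G. B. Giannakis, and T. Başar, "Communication-efficient policy gradient methods for distributed reinforcement learning," arXiv:1812.03239.

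[2] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," in *Proc. NeurIPS*, 2018. arXiv:1805.09965.

[3] P. Richtárik, I. Sokolov, I. Fatkhullin, E. Gasanov, Z. Li, and E. Gorbunov, "3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation," in *Proc. ICML*, 2022. arXiv:2202.00998.

[4] F. Zhu, R. W. Heath Jr., and A. Mitra, "A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms," arXiv:2602.05304, 2026.

[5] X. Lian, Y. Huang, Y. Li, and J. Liu, "Asynchronous parallel stochastic gradient for nonconvex optimization," in *Proc. NIPS*, 2015. arXiv:1506.08272.

[6] J. Baxter and P. L. Bartlett, "Infinite-horizon policy-gradient estimation," *J. Artificial Intelligence Research*, vol. 15, pp. 319–350, 2001.

[7] R. J. Williams, "Simple statistical gradient-following algorithms for connectionist reinforcement learning," *Machine Learning*, vol. 8, pp. 229–256, 1992.

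[8] M. Papini, D. Binaghi, G. Canonaco, M. Pirotta, and M. Restelli, "Stochastic variance-reduced policy gradient," in *Proc. ICML*, 2018.

[9] R. Yuan, R. M. Gower, and A. Lazaric, "A general sample complexity analysis of vanilla policy gradient," in *Proc. AISTATS*, 2022. arXiv:2107.11433.

[10] H. Abdi, P. Ghezelbash, A. Cangelosi, and M. Sun, "KPG: Kalman policy gradient," arXiv:2612.03626, 2026.

[11] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, pp. 1679–1706, 1994.

[12] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989, pp. 148–188.

[13] A. Rahimi and B. Recht, "Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning," in *Proc. NIPS*, 2008.
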